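# UNICELLULARITY OF VOLTERRA OPERATORS WITH SMOOTH KERNELS OF FINITE ORDER, AND ITERATIVE SOLUTION OF EQUATIONS OF THE FIRST KIND WITHOUT THE ADJOINT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Volterra operators $V$ on $L_2[0,1]$ with kernels $(s-t)^{\nu-1}a(s,t)$ are considered, where $\nu>0$, $a$ is of class $C^{\lceil\nu\rceil+2}$, and $a(t,t)>0$. Every such operator is shown to be unicellular. Neither analyticity nor convolution structure is assumed. It follows that a solution of $Vx=y$ in $L_2$ is always a limit of linear combinations of $y,Vy,V^2y,\dots$. A regularized minimal residual method, which never applies $V^*$, converges to the solution if its parameter tends to zero slowly enough.

If $\nu>2$, the kernel is real, and the solution is real and of bounded variation, then its distance from the $N$-th Krylov subspace is $O(N^{-1/\nu})$. This exponent cannot be improved.

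## 1. Introduction.

Kammerer and Nashed [14] proved that successive approximations, steepest descent and conjugate gradients converge to best approximate solutions of linear integral equations. Their theory includes the Volterra equation of the first kind

$$(Vx)(s)=\int_0^s K(s,t)x(t)\,dt=y(s),\qquad 0\le s\le 1, \tag{1.1}$$

but only after it has been replaced by $V^*Vx=V^*y$. As they observe, this is a Fredholm equation. The Volterra structure is lost, and each step requires the adjoint, which in some applications is unavailable [12]. The direct iterations that they discuss are restricted to nonnegative operators.

It is natural to ask whether this detour is necessary. A polynomial iteration in $V$ alone, started from zero, has its iterates in the Krylov subspaces

$$\mathcal K_N=\operatorname{span}\{y,Vy,\dots,V^{N-1}y\}. \tag{1.2}$$

It can succeed only if the solution belongs to the closure of their union. This may fail even when $V$ is injective and $K$ is infinitely differentiable (Remark 4.1).

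The question is tied to the invariant subspaces of $V$. The classical way to determine them is to show that $V$ is similar to a power of the integration operator, as was done by Kalisch [13], Sakhnovich [22] and Malamud [16] for kernels that behave like $(s-t)^{\nu-1}$ near the diagonal. For $\nu\le2$, finitely many derivatives suffice. For $\nu>2$, the similarity theorems for kernels not of convolution type require analyticity. This reflects a real obstruction: the underlying transformation operators need not exist for nonanalytic data [17], [23].

The purpose of this paper is to determine the invariant subspaces for every finite order, without analyticity. Let $K(s,t)=(s-t)^{\nu-1}a(s,t)/\Gamma(\nu)$, where $\nu>0$, $a\in C^{\lceil\nu\rceil+2}$ and $a(t,t)>0$. We prove that the only closed invariant subspaces of $V$ are the spaces $L_2[u,1]$ (Theorem 4.2). Thus every solvable equation (1.1) with such a kernel can be solved within the spaces (1.2) (Theorem 5.1). For $\nu>2$, real kernels, and real solutions of bounded variation, we obtain the sharp error bound $O(N^{-1/\nu})$ (Theorem 5.2).

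In place of a similarity we construct two generalized Laplace transforms adapted to $V$. They are holomorphic in a half-plane except for jumps on finitely many rays. The jump at $\rho$ is a small multiple of the value at $\bar\rho$. This is enough for a maximum principle with weights symmetric about the real axis, and the proofs need no other weights.

## 2. Volterra Operators of Finite Order and Their Normal Form.

We work in the complex space $L_2=L_2[0,1]$ and write $\langle f,g\rangle=\int_0^1fg$, without conjugation. We identify $L_2[u,1]$ with the functions that vanish on $[0,u]$. For $x\ne0$, let $l(x)$ be the least point of the support of $x$. The operator with kernel $(s-t)^{\mu-1}/\Gamma(\mu)$, $t<s$, is denoted by $J^\mu$, and $J^0=I$.

**Definition 2.1.** The operator (1.1) is a *Volterra operator of order* $\nu>0$ if

$$K(s,t)=\frac{(s-t)^{\nu-1}}{\Gamma(\nu)}\,a(s,t),$$

where $a$ is of class $C^{\lceil\nu\rceil+2}$ on the closed triangle $0\le t\le s\le1$ and $a(t,t)>0$ for all $t$. Off the diagonal, $a$ may be complex.

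**Definition 2.2.** A bounded operator is *causal* if it leaves every $L_2[u,1]$ invariant. It is *unicellular* if its closed invariant subspaces are totally ordered by inclusion.

For real $b$ put $\|f\|_b=\|e^{-bt}f(t)\|$, and use the same symbol for the induced operator norm. If $B$ is causal, then $\|Bf\|_{L_2[0,u]}\le\|B\|\,\|f\|_{L_2[0,u]}$. For $b\ge0$, the quantity $\|f\|_b^2$ is a positive superposition of the quantities $\|f\|^2_{L_2[0,u]}$. Hence

$$\|B\|_b\le\|B\|,\qquad b\ge0. \tag{2.1}$$

The *symbol* of a causal convolution operator is the Laplace transform of its kernel. If the symbol is holomorphic and bounded by $m$ for $\operatorname{Re}p>b$, Plancherel's theorem shows that the operator has $b$-norm at most $m$. In particular, $\|J^\mu\|_b\le b^{-\mu}$ for $b>0$.

We shall study operators in the *normal form*

$$V=J^\nu(I+J^\gamma B),\qquad \nu>0,\quad\gamma>1,\quad B\text{ causal}. \tag{2.2}$$

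**Proposition 2.1.** An operator (2.2) is quasinilpotent. It maps each $L_2[u,1]$ onto a dense subspace of $L_2[u,1]$, and $Vx\neq0$, $l(Vx)=l(x)$ for $x\ne0$.

**Proof.** As $b\to\infty$, both $\|V\|_b$ and $\|J^\gamma B\|_b$ tend to zero. Thus $V$ is quasinilpotent and $I+J^\gamma B$ has a causal inverse. The other assertions now follow from the corresponding properties of $J^\nu$. ∎

**Proposition 2.2.** A Volterra operator of order $\nu$ is similar to a positive multiple of an operator (2.2) with $\gamma=2$. The similarity is an increasing $C^1$ change of variable followed by multiplication by a nonvanishing $C^1$ function. If $a$ is real, the similarity and $B$ are real.

**Proof.** Put $m=\lceil\nu\rceil+2$ and $L=\int_0^1a(u,u)^{1/\nu}du$. Let $\psi\in C^{m+1}$ be the inverse of $s\mapsto L^{-1}\int_0^sa(u,u)^{1/\nu}du$. Composition with $\psi$ replaces $a$ by

$$a_1(s,t)=\Big(\frac{\psi(s)-\psi(t)}{s-t}\Big)^{\nu-1}a(\psi(s),\psi(t))\,\psi'(t).$$

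This function is of class $C^m$ and equals $L^\nu$ on the diagonal. After division by $L^\nu$ we have $a_1(t,t)=1$.

Next put $g(s)=\exp\big(-\int_0^s\partial_1a_1(u,u)\,du\big)$. Multiplication by $g$ replaces $a_1$ by $a_2=g(s)a_1(s,t)/g(t)\in C^m$, and $\partial_1a_2(t,t)=0$. Thus

$$a_2(s,t)=1+w(t)(s-t)^2+h(s,t),$$

where $w$ is continuous and $\partial_1^jh=O\big((s-t)^{\max(3-j,0)}\big)$ for $j\le m$.

The kernel $k=(s-t)^{\nu-1}h/\Gamma(\nu)$ satisfies $\partial_1^jk=O((s-t)^{\nu+2-j})$ for $j\le m$. Its derivatives of order less than $m$ vanish on the diagonal, and $\partial_1^mk$ has an integrable singularity there. So $k$ is the kernel of $J^mB_1$, where $B_1$ is the bounded causal operator with kernel $\partial_1^mk$. We obtain (2.2) with $\gamma=2$ and $B=\nu(\nu+1)w+J^{m-\nu-2}B_1$. ∎

## 3. A Decomposition of the Resolvent and Two Generalized Laplace Transforms.

Throughout this section $V$ has the form (2.2). The letter $c$ denotes positive constants depending only on $\nu$ and $\gamma$. Powers take their principal values.

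For $\lambda\ne0$, a *root* is a solution of $\rho^\nu=\lambda$ with $\operatorname{Re}\rho>0$. All roots have modulus $r=|\lambda|^{1/\nu}$. Two distinct roots have equal real parts only if they are conjugate. In that case $\lambda$ is real, and they lie on the union $\Lambda$ of the rays

$$\arg\rho=k\pi/\nu,\qquad k\in\mathbb Z,\quad 0<|k|<\nu/2 .$$

Put $\Phi=\lambda J^\nu(I-\lambda J^\nu)^{-1}$ and $\Psi=J^\gamma\Phi$. These operators are entire functions of $\lambda$, with symbols $\lambda/(p^\nu-\lambda)$ and $\lambda p^{-\gamma}/(p^\nu-\lambda)$. Since $I-\lambda V=(I-\lambda J^\nu)(I-\Psi B)$, we have

$$(I-\lambda V)^{-1}=(I-\Psi B)^{-1}(I+\Phi). \tag{3.1}$$

Let $e_\rho(t)=e^{\rho t}$ and $E_\rho f=\langle f,e_{-\rho}\rangle e_\rho$. For a set $M$ of roots define

$$\Phi_M=\Phi-\frac1\nu\sum_{\rho\in M}\rho E_\rho,\qquad \Psi_M=\Psi-\frac1\nu\sum_{\rho\in M}\rho^{1-\gamma}E_\rho .$$

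We call $M$ *$b$-admissible* if it contains every root with real part greater than $b$ and no root with real part less than $b$.

**Proposition 3.1.** If $b\ge1$ and $M$ is $b$-admissible, then

$$\|\Phi_M\|_b\le c(1+r),\qquad \|\Psi_M\|_b\le c\,b^{1-\gamma}.$$

**Proof.** If $r\le b/2$, then $M$ is empty and the symbols are bounded for $\operatorname{Re}p>b$ by $c$ and $cb^{-\gamma}$. Suppose $r>b/2$.

Let $\sum'$ denote summation over the solutions of $\rho^\nu=\lambda$ with $|\arg\rho|<3\pi/4$. For real $j\le\nu$,

$$\frac{p^j}{p^\nu-\lambda}=\frac1\nu{\sum}'\frac{\rho^{j+1-\nu}}{p-\rho}+\varphi_j(p),\qquad
|\varphi_j(p)|\le c_j\,r^{j-\nu}\Big(1+\Big(\frac r{|p|}\Big)^{\max(-j,0)}\Big), \tag{3.2}$$

where $\varphi_j$ is holomorphic for $\operatorname{Re}p>0$. To verify the bound, scale to $r=1$. It is clear for $|p|\le\frac12$ and for $|p|\ge2$. In between, it follows by compactness, since the poles are simple and uniformly separated.

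Take $j=-q$ with $q=0$ or $q=\gamma$, and multiply by $\lambda$. The remainder gives an operator of $b$-norm at most $cb^{-q}$. The fraction $1/(p-\rho)$ is the symbol of the kernel $e^{\rho(s-t)}1_{t<s}$. If $\rho\notin M$, then $\operatorname{Re}\rho\le b$. If $\rho\in M$, then $\operatorname{Re}\rho\ge b$, and subtraction of $E_\rho$ changes this kernel into $-e^{\rho(s-t)}1_{t>s}$.

In both cases the kernel, multiplied by $e^{-b(s-t)}$, has modulus at most one. The corresponding operator therefore has $b$-norm at most one. The total is at most $c(b^{-q}+r^{1-q})$, which proves both estimates. ∎

We next establish the maximum principle. For $b_0\geq1$ put

$$\Pi=\{\operatorname{Re}\rho>b_0\},\qquad D_R=\{\rho\in\Pi:|\rho|<R\}.$$

Suppose that $f$ is holomorphic off $\Lambda$ and continuous up to $\Lambda$ from each side. We write $f^{\rm in}$ for its limit from the side nearer the positive axis, and $f^{\rm out}$ for the other limit. We say that $f$ has *jumps of size* $\varepsilon$ if

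$$|f^{\rm in}(\rho)-f^{\rm out}(\rho)|\le\varepsilon\max\big(|f^{\rm in}(\bar\rho)|,|f^{\rm out}(\bar\rho)|\big),\qquad\rho\in\Lambda. \tag{3.3}$$

This property survives division by a zero-free holomorphic function $\Theta$ satisfying $|\Theta(\bar\rho)|=|\Theta(\rho)|$.

**Proposition 3.2.** There is $\varepsilon_0=\varepsilon_0(\nu)>0$ with the following property. Let $D$ be $D_R$, or $D_R\cap\{|\arg\rho|>\theta_0\}$ with $0<\theta_0<\pi/\nu$. Let $f$ be bounded and holomorphic in $D\setminus\Lambda$, with jumps of size $\varepsilon_0$. Then for every line or circle $\ell$, and every $\rho\in D\setminus\Lambda$,

$$\|f\|_{L_2(\ell\cap D)}\le c\|f\|_{L_2(\partial D)},\qquad
|f(\rho)|\le c\operatorname{dist}(\rho,\Lambda\cup\partial D)^{-1/2}\|f\|_{L_2(\partial D)}.$$

The constant does not depend on $b_0$, $R$ or $\theta_0$.

**Proof.** Apply Cauchy's formula in each component of $D\setminus\Lambda$ and add. This represents $f$ as the Cauchy integral of its boundary values on $\partial D$ plus the Cauchy integral of its jumps on $\Lambda\cap D$. These contours lie in a bounded number of lines and one circle.

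The Cauchy integral of an $L_2$ density on a line or circle belongs to the Hardy space $H^2$ on either side. Arc length on any other line or circle is a Carleson measure with an absolute constant. By Carleson's embedding theorem [9], the Cauchy integral is bounded from $L_2$ of the first curve to $L_2$ of the second, with an absolute constant. The same holds for its one-sided limits on the first curve.

Let $S$ be the sum of the norms of $f^{\rm in}$ and $f^{\rm out}$ in $L_2(\Lambda\cap D)$. It is finite, and (3.3) gives

$$S\le c\|f\|_{L_2(\partial D)}+c\varepsilon_0S.$$

For small $\varepsilon_0$ we conclude that $S\le c\|f\|_{L_2(\partial D)}$. The first assertion follows from the Cauchy representation. The second follows from that representation and the Schwarz inequality. ∎

Put $A_M=I-\Psi_MB$. By (2.1) and Proposition 3.1, we can fix $b_0\ge1$ so large that

$$b_0^{-\gamma}\|B\|\le1,\qquad \frac2\nu\, b_0^{1-\gamma}\|B\|\le\frac{\varepsilon_0}2,\qquad \|A_M^{-1}\|_b\le2 \tag{3.4}$$

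whenever $b\ge b_0$ and $M$ is $b$-admissible. For such $M$ define

$$G_M=A_M^{-1}(I+\Phi_M),\qquad\text{so that}\qquad\|G_M\|_b\le c(1+r). \tag{3.5}$$

By (3.1), $G_\emptyset=(I-\lambda V)^{-1}$.

Suppose that $\rho\in\Pi$ is a root, that $\rho\notin M$, and that $M$ and $M'=M\cup\{\rho\}$ are both $(\operatorname{Re}\rho)$-admissible. Then

$$A_M(G_M-G_{M'})=\Phi_M-\Phi_{M'}+(\Psi_M-\Psi_{M'})BG_{M'}=\frac\rho\nu E_\rho\,(I+\rho^{-\gamma}BG_{M'}).$$

Consequently

$$(G_M-G_{M'})x=\frac\rho\nu\,\langle x+\rho^{-\gamma}BG_{M'}x,\,e_{-\rho}\rangle\,A_M^{-1}e_\rho. \tag{3.6}$$

**Definition 3.1.** For $\rho\in\Pi\setminus\Lambda$, let $\lambda=\rho^\nu$, let $M$ be the set of roots with real part greater than $\operatorname{Re}\rho$, and let $M'=M\cup\{\rho\}$. The *transforms* of $x,z\in L_2$ are

$$X(\rho)=\langle x+\rho^{-\gamma}BG_{M'}x,\,e_{-\rho}\rangle,\qquad Z(\rho)=\langle A_M^{-1}e_\rho,\,z\rangle .$$

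For $B=0$ these are ordinary Laplace transforms.

**Proposition 3.3.** Let $F(\lambda)=\langle(I-\lambda V)^{-1}x,z\rangle$.

(a) The functions $X$ and $Z$ are holomorphic in $\Pi\setminus\Lambda$ and have jumps of size $\varepsilon_0/2$. With $b=\operatorname{Re}\rho$,

$$|X(\rho)|\le c(1+\|B\|)\|x\|_b,\qquad|Z(\rho)|\le2\|z\|_{-b}.$$

(b) If $\lambda$ is not real and $M$ is the set of roots in $\Pi$, then

$$F(\lambda)=\langle G_Mx,z\rangle+\frac1\nu\sum_{\rho\in M}\rho X(\rho)Z(\rho). \tag{3.7}$$

(c) For real $\rho>b_0$,

$$F(\rho^\nu)=\langle G_{\{\rho\}}x,z\rangle+\frac\rho\nu X(\rho)Z(\rho). \tag{3.8}$$

**Proof.** On a component of $\Pi\setminus\Lambda$, the set $M$ consists of the points $\rho e^{2\pi ik/\nu}$, with $k$ in a fixed set of integers. Hence $X$ and $Z$ are holomorphic there. They extend continuously to the boundary, because the limiting sets remain admissible. The bounds follow from (3.4), (3.5), $\|e_\rho\|_b=1$ and $|\langle f,e_{-\rho}\rangle|\le\|f\|_b$.

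Now let $\rho\in\Lambda\cap\Pi$, so that $\bar\rho$ is also a root. Let $P$ be the set of roots with real part greater than $\operatorname{Re}\rho$, and put

$$P_1=P\cup\{\rho\},\qquad P_2=P\cup\{\bar\rho\},\qquad P_3=P\cup\{\rho,\bar\rho\}.$$

All four sets are $(\operatorname{Re}\rho)$-admissible. At $\rho$, the pair $(M,M')$ has the limit $(P,P_1)$ from the inner side and $(P_2,P_3)$ from the outer side. At $\bar\rho$, the limits are $(P,P_2)$ and $(P_1,P_3)$.

The identity $A_P^{-1}-A_{P_2}^{-1}=\nu^{-1}\bar\rho^{\,1-\gamma}A_P^{-1}E_{\bar\rho}BA_{P_2}^{-1}$ gives

$$Z^{\rm in}(\rho)-Z^{\rm out}(\rho)=\frac{\bar\rho^{\,1-\gamma}}\nu\,\langle BA_{P_2}^{-1}e_\rho,e_{-\bar\rho}\rangle\,Z^{\rm in}(\bar\rho). \tag{3.9}$$

Formula (3.6), applied to $P_1$, $P_3$ and the root $\bar\rho$, gives

$$X^{\rm in}(\rho)-X^{\rm out}(\rho)=\frac{\rho^{-\gamma}\bar\rho}\nu\,\langle BA_{P_1}^{-1}e_{\bar\rho},e_{-\rho}\rangle\,X^{\rm out}(\bar\rho). \tag{3.10}$$

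By (3.4), both coefficients have modulus at most $\varepsilon_0/2$. This proves (a).

For (b), order the roots in $\Pi$ by decreasing real part and add the corresponding identities (3.6). Part (c) is (3.6) with $M=\emptyset$. ∎

## 4. Krylov Subspaces and Invariant Subspaces.

**Theorem 4.1.** Let $V$ have the form (2.2). For every $x\ne0$, the closed linear span of $Vx,V^2x,\dots$ is $L_2[l(x),1]$.

**Proof.** Put $l=l(x)$. The span is contained in $L_2[l,1]$ by causality. If it is not dense there, some $z$ satisfies $\langle V^nx,z\rangle=0$ for all $n\ge1$, while the greatest point $\tau$ of its support exceeds $l$. We derive a contradiction. Constants $C$ in this proof may depend on $V$, $x$ and $z$.

*Step 1. The product of the transforms is small on the positive axis.* By Proposition 3.3(a), the functions

$$X_1=e^{l\rho}X,\qquad Z_1=e^{-\tau\rho}Z$$

are bounded in $\Pi\setminus\Lambda$ and have jumps of size $\varepsilon_0$. The function $F$ is constant.

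Choose $\kappa\in[\frac12,1)$ so that, for real $\rho>0$, all the other roots of $\lambda=\rho^\nu$ have real part at most $\kappa\rho$. Then $\{\rho\}$ is $\kappa\rho$-admissible. For large $\rho$, (3.5) gives

$$|\langle G_{\{\rho\}}x,z\rangle|\le c(1+\rho)\|x\|_{\kappa\rho}\|z\|_{-\kappa\rho}\le C\rho\,e^{\kappa(\tau-l)\rho}.$$

It follows from (3.8) that

$$|X_1(\rho)Z_1(\rho)|\le Ce^{-2\eta_0\rho},\qquad \eta_0=\tfrac12(1-\kappa)(\tau-l)>0. \tag{4.1}$$

*Step 2. One factor is small on a sequence of arcs.* For each large $R$, (4.1) shows that one of $X_1,Z_1$ is bounded by $Ce^{-\eta_0R}$ on a closed set $E\subset[R,2R]$ of measure at least $R/2$. The same factor, call it $f$, has this property for a sequence $R\to\infty$.

Put $\theta_1=\min(\pi/(2\nu),\pi/6)$. The function $f$ is bounded and holomorphic in

$$\Omega=\{|\arg\rho|<2\theta_1,\ R/2<|\rho|<3R\}.$$

The harmonic measure of $E$ in $\Omega\setminus E$ is bounded below on the arc $I_R=\{Re^{i\theta}:|\theta|\le\theta_1\}$, independently of $R$ and $E$. To see this, scale to $R=1$ and compare with the Green potential of Lebesgue measure on $E$. That potential is uniformly bounded above on $\Omega$ and uniformly bounded below on the arc.

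The two-constants theorem [20] now yields $\eta>0$ such that, along our sequence,

$$|f|\le Ce^{-\eta R}\quad\text{on }I_R. \tag{4.2}$$

*Step 3. That factor is small throughout the half-plane.* Let $\omega$ be the harmonic measure of $I_1$ in the half-disc $\{\operatorname{Re}\zeta>0,\ |\zeta|<1\}$. The maximum principle gives $\omega(\zeta)\le2\operatorname{Re}\zeta$. Reflection and Harnack's inequality give $\omega(\zeta)\ge c\operatorname{Re}\zeta$ for $|\zeta|\le\frac12$.

Choose $\Theta$ holomorphic in $D_R$ with

$$|\Theta(\rho)|=|\rho|\exp\big(-\eta R\,\omega(\rho/R)\big).$$

This modulus is symmetric about the real axis. We have $|f/\Theta|\le C/|\rho|$ almost everywhere on $\partial D_R$. On $I_R$ this follows from (4.2). On the rest of the circular part, $\omega=0$. On the vertical part, $R\omega(\rho/R)\le2b_0$.

Thus $\|f/\Theta\|_{L_2(\partial D_R)}$ is bounded independently of $R$. Apply Proposition 3.2 and let $R\to\infty$. For some $\eta'\in(0,\tau-l)$ we obtain

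$$|f(\rho)|\le C|\rho|\,|\sin(\nu\arg\rho)|^{-1/2}e^{-\eta'\operatorname{Re}\rho},\qquad\rho\in\Pi\setminus\Lambda. \tag{4.3}$$

Here we have used $\operatorname{dist}(\rho,\Lambda)\ge c|\sin(\nu\arg\rho)|$. In the strip $b_0<\operatorname{Re}\rho<b_0+1$, inequality (4.3) simply follows from the boundedness of $f$.

*Step 4. The support must be smaller.* Suppose first that $f=Z_1$. Let $\tilde x$ be any element of $L_2[\tau-\eta',1]$. Its transform is $O(e^{-(\tau-\eta')\operatorname{Re}\rho})$. Applying (3.5), (3.7) and (4.3) to the pair $\tilde x,z$, we find

$$|\langle(I-\lambda V)^{-1}\tilde x,z\rangle|\le C_{\tilde x}\,|\lambda|^{2/\nu}\,|\sin\arg\lambda|^{-1/2}$$

for nonreal $\lambda$ with $|\lambda|\ge1$.

The last factor is integrable over a circle. Cauchy's formula for the Taylor coefficients of this entire function therefore gives $\langle V^n\tilde x,z\rangle=0$ for $n>2/\nu$. By Proposition 2.1, $z$ vanishes on $[\tau-\eta',1]$. This contradicts the definition of $\tau$.

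If $f=X_1$, apply the same argument to $x$ and an arbitrary $\tilde z$ supported in $[0,l+\eta']$. It shows that $V^nx$ vanishes on this interval for $n>2/\nu$. This contradicts $l(V^nx)=l$. ∎

**Theorem 4.2.** Let $V$ be a Volterra operator of any order $\nu>0$ in the sense of Definition 2.1. For every $x\ne0$, the closed linear span of $Vx,V^2x,\dots$ is $L_2[l(x),1]$. The closed invariant subspaces of $V$ are exactly the spaces $L_2[u,1]$, $0\le u\le1$. In particular, $V$ is unicellular.

**Proof.** The first assertion follows from Theorem 4.1 and Proposition 2.2. A nonzero closed invariant subspace contains $L_2[l(x),1]$ for each of its nonzero elements $x$. It therefore equals $L_2[u,1]$, where $u$ is the infimum of these numbers $l(x)$. ∎

The result also applies to differential operators with no smoothness in their coefficients.

**Corollary 4.1.** Let $n\ge2$, and let $q_0,\dots,q_{n-2}$ be bounded measurable functions. The conclusions of Theorem 4.2 hold for the solution operator $V:f\mapsto v$ of

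$$v^{(n)}+\sum_{j=0}^{n-2}q_jv^{(j)}=f,\qquad v(0)=\dots=v^{(n-1)}(0)=0.$$

**Proof.** Put $B_1=\sum q_jJ^{n-2-j}$ and $T=J^{n-2}(I+J^2B_1)^{-1}$. Then $V=J^n(I+B_1J^2)^{-1}=TJ^2$. The operator $V_1=J^2T$ has the form (2.2), with $\gamma=2$ and $B=-B_1(I+J^2B_1)^{-1}$.

Now $V^{k+1}x=TV_1^kJ^2x$, and $T$ maps each $L_2[u,1]$ onto a dense subspace of itself. Apply Theorem 4.1 to $V_1$ and $J^2x$. ∎

**Remark 4.1.** Smoothness cannot replace the hypothesis of finite order. Consider the heat conduction kernel $K(s,t)=k(s-t)$, where $k(t)=(4\pi)^{-1/2}t^{-3/2}e^{-1/(4t)}$, and take $x=k$. Then $V^{n-1}x$ is a constant multiple of $t^{-3/2}u^{n^2}$, with $u=e^{-1/(4t)}$. Since $\sum n^{-2}<\infty$, Müntz's theorem in its form for intervals away from zero [3] shows that $x$ is not in the closed span of $Vx,V^2x,\dots$. Counterexamples of this kind go back to Ginsberg and Newman [10].

## 5. Minimal Residual Methods Without the Adjoint and Their Rate of Approximation.

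Let $y\ne0$, and let $\mathcal K_N$ be given by (1.2). For $\alpha>0$, denote by $x_{N,\alpha}$ the minimizer of

$$\|Vv-y\|^2+\alpha\|v\|^2,\qquad v\in\mathcal K_N. \tag{5.1}$$

Its computation requires $N$ applications of $V$, inner products, and a finite linear system. The adjoint is not used.

**Theorem 5.1.** Let $V$ be a Volterra operator of order $\nu>0$.

(a) For every $y\in L_2$, the minimal residual $\min_{v\in\mathcal K_N}\|Vv-y\|$ tends to zero.

(b) If $y=Vx$ with $x\in L_2$, then $d_N=\operatorname{dist}(x,\mathcal K_N)\to0$. Moreover, $x_{N,\alpha_N}\to x$ whenever $\alpha_N\to0$ and $d_N^2/\alpha_N\to0$.

(c) If $l(y)=0$, then $x_{N,\alpha}\to(\alpha I+V^*V)^{-1}V^*y$ for each fixed $\alpha>0$, whether or not (1.1) is solvable.

**Proof.** Theorem 4.2, applied to $y$ and to $x$, gives (a) and $d_N\to0$. Write $x_N=x_{N,\alpha_N}$. Comparison with the projection of $x$ onto $\mathcal K_N$ gives

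$$\|Vx_N-y\|^2+\alpha_N\|x_N\|^2\le\|V\|^2d_N^2+\alpha_N\|x\|^2.$$

Thus $Vx_N\to y$ and $\limsup\|x_N\|\le\|x\|$. Since $V$ is injective, $x_N\to x$ weakly, and hence strongly.

In (c), the union of the spaces $\mathcal K_N$ is dense in $L_2$. The minimizers are therefore convergent Galerkin approximations for the positive definite operator $\alpha I+V^*V$. ∎

We now estimate $d_N$. Let $\operatorname{var}(x)$ denote the total variation of $x$ after extension by zero to the real line.

**Theorem 5.2.** Let $V$ be a Volterra operator of order $\nu>2$ with a real kernel. Let $x$ be real and of bounded variation, and let $y=Vx$. Then

$$d_N\le C\operatorname{var}(x)\,N^{-1/\nu},\qquad N\ge1, \tag{5.2}$$

where $C$ depends only on $V$. In particular, the choice $\alpha_N=N^{-1/\nu}$ in (5.1) gives convergence to $x$.

**Proof.** By Proposition 2.2, we may assume (2.2) with $\gamma=2$ and $B$ real. We may also assume that $\operatorname{var}(x)\le1$, that $N$ is large, and that $d=d_N>0$. Choose a real $z$ with

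$$\|z\|=1,\qquad\langle x,z\rangle=d,\qquad\langle V^nx,z\rangle=0\quad(1\le n\le N).$$

Put $H(\rho)=\rho X(\rho)Z(\rho)$. Constants $C$ now depend only on $V$.

*Step 1. Estimates for $H$.* The function $(I+\Phi)x$ is the convolution of the measure $dx$ with the kernel whose symbol is $p^{\nu-1}/(p^\nu-\lambda)$. Use (3.2) with $j=\nu-1$. In this case we also have $|\varphi_j(p)|\le c/(r+|p|)$, so its $L_2$ norm on vertical lines is at most $cr^{-1/2}$.

Since $\rho E_\rho x(s)=\int e^{\rho(s-u)}dx(u)$, the pole terms are treated as in Proposition 3.1. Their weighted kernels are bounded by $e^{-|\operatorname{Re}\rho-b|\,|s-u|}$. For $b\ge b_0$, $r\ge1$ and $b$-admissible $M$, Minkowski's inequality gives

$$\|G_Mx\|_b\le Cr^{-1/2}+C{\sum}'\big(1+|\operatorname{Re}\rho-b|\big)^{-1/2}\le C. \tag{5.3}$$

Also $|\langle x,e_{-\rho}\rangle|\le1/|\rho|$. Hence $|X(\rho)|\le C/|\rho|$, and so $|H|\le C|Z|$.

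The operator $\Psi+J^2$ has symbol $p^{\nu-2}/(p^\nu-\lambda)$. Formula (3.2) with $j=\nu-2$ gives $\|\Psi_M+J^2\|_b\le c/r$. Thus, on the line $\partial\Pi$,

$$Z(\rho)=\langle(I+J^2B)^{-1}e_\rho,z\rangle+O(1/|\rho|).$$

The first term is the Laplace transform of a fixed $L_2$ function of norm at most $C$. Plancherel's theorem and Proposition 3.3(a) yield

$$\|H\|_{L_2(\partial\Pi)}\le C,\qquad |H(\rho)|\le Ce^{\operatorname{Re}\rho}. \tag{5.4}$$

Because the data are real, $X(\bar\rho)=\overline{X(\rho)}$ and $Z(\bar\rho)=\overline{Z(\rho)}$. It follows from (3.9) and (3.10) that

$$|H^{\rm in}-H^{\rm out}|\le\tfrac12\varepsilon_0\big(|H^{\rm in}|+|H^{\rm out}|\big).$$

So $H$ has jumps of size $\varepsilon_0$.

Finally, (3.4) gives $\|V\|_b\le2b^{-\nu}$ for $b\ge b_0$. Taking $b=N$, we get $\|V^n\|\le e^N(2N^{-\nu})^n$. Put $R=(2e^2)^{-1/\nu}N$. For $r\le R$, the Neumann series then shows that $|F(\lambda)-d|\le e^{-N}$. Combining this with (3.7) and (5.3), we obtain

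$$\Big|\sum_{\text{roots in }\Pi}H(\rho)-\nu d\Big|\le r^{-1/2}\chi(\arg\lambda) \tag{5.5}$$

for nonreal $\lambda$ with $1\le r\le R$. Here

$$\chi=C\Big(1+{\sum}'|\cos\arg\rho|^{-1/2}\Big)$$

is integrable, and is finite except at finitely many angles.

*Step 2. A bound on an intermediate circle.* Put

$$\beta=\frac\nu{\nu-2},\qquad r_0=R^{2/\nu},\qquad Q=1+d\,r_0^{1/2}.$$

Then $(R/r_0)^\beta=R$. It suffices to prove $Q\le C$.

Fix $\theta_0\in(0,\pi/\nu)$ such that $\beta(\pi/\nu-\theta_0)\le\pi/4$ and $\chi(\nu\theta_0)<\infty$. Let $D=D_R\cap\{|\arg\rho|>\theta_0\}$. On each component of $D$ choose a holomorphic $\Theta$ satisfying, for $\rho=re^{i\theta}$,

$$\log|\Theta|=k_1\Big(\frac r{r_0}\Big)^\beta\cos\Big(\beta\Big(|\theta|-\frac\pi\nu\Big)\Big)+k_2\Big(\frac\pi2-|\theta|\Big)+\log\Big|1+\frac{r_0}\rho\Big|.$$

The positive constants $k_1,k_2$ will be chosen in turn. Set $f=H/\Theta$.

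Since $\beta(\pi/2-\pi/\nu)=\pi/2$, the cosine is at least $c\cos\theta$ on $D$. In particular, $|\Theta|\ge1$. By (5.4), we can fix $k_1$ so that $|f|\le Ce^{-\operatorname{Re}\rho}$ on $|\rho|=R$. The norm of $f$ on the vertical and circular parts of $\partial D$ is then at most $C$, independently of $k_2$.

Let $f_0$ be the $L_2$ norm of $f$ on the part of $\partial D$ where $\arg\rho=\theta_0$. At a point $\rho$ of this segment, every other root $\rho'\in\Pi$ has $|\arg\rho'|\ge2\pi/\nu-\theta_0$. These roots lie in $D$ on finitely many fixed rays. The cosine at $\rho'$ is no larger than at $\rho$, so

$$|\Theta(\rho')|\le2e^{-2k_2(\pi/\nu-\theta_0)}|\Theta(\rho)|.$$

On the same segment,

$$\int\frac{d^2+r^{-1}}{|\Theta|^2}\,dr\le C\int_0^\infty(d^2+r^{-1})\Big(\frac r{r+r_0}\Big)^2e^{-c(r/r_0)^\beta}dr\le CQ^2.$$

Divide (5.5) by $|\Theta(\rho)|$, take $L_2$ norms, and apply Proposition 3.2 on the other rays. This gives

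$$f_0\le Ce^{-2k_2(\pi/\nu-\theta_0)}(1+f_0)+CQ,$$

with $C$ independent of $k_2$. Fixing $k_2$ large, we conclude that $\|f\|_{L_2(\partial D)}\le CQ$.

On $|\rho|=r_0$ we have $|\Theta|\le C$. By Proposition 3.2, the $L_2$ norm of $H$ on the part of this circle in $D$ is at most $CQ$. On the remaining arc $|\theta|\le\theta_0$, formula (5.5) bounds $H$ in terms of its values on that part. Since $\chi$ is integrable,

$$\int_{r_0e^{i\theta}\in\Pi}r_0^{1/2}\,|H(r_0e^{i\theta})|\,d\theta\le CQ. \tag{5.6}$$

*Step 3. Passage to a smaller circle.* Let $h$ be the bounded harmonic function in $\{\operatorname{Re}\rho>0,\ |\rho|<r_0\}$ whose boundary values are $\log^+(r_0^{1/2}|H|)$ on the circular arc in $\Pi$, and zero elsewhere. It is nonnegative and symmetric about the real axis.

For $|\rho|\le r_0/2$, the Poisson kernel of the semicircle with respect to $d\theta$ is at most $C|\rho|/r_0$. By (5.6) and Jensen's inequality,

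$$h(\rho)\le C_1\frac{|\rho|}{r_0}\log(CQ).$$

Choose $\Theta_1$ holomorphic with $|\Theta_1|=e^h$. By (5.4) and the definition of $h$, we have $\|H/\Theta_1\|_{L_2(\partial D_{r_0})}\le C$.

Fix $\zeta\in(0,\frac12)$ with $C_1\zeta\le\frac12$, and take $\lambda=(\zeta r_0e^{i\theta_0})^\nu$. For large $N$, all its roots lie in $D_{r_0}$, at distance at least $r_0/C$ from $\Lambda\cup\partial D_{r_0}$. At each of them, Proposition 3.2 gives

$$|H|\le Cr_0^{-1/2}Q^{1/2}.$$

It now follows from (5.5) that $d\le Cr_0^{-1/2}Q^{1/2}$. Hence $Q\le1+CQ^{1/2}$, and $Q\le C$. This proves (5.2). The last assertion follows from Theorem 5.1(b). ∎

**Remark 5.1.** The exponent in (5.2) is sharp for every $\nu>2$. If $V=J^\nu$ and $x=1$, then $\mathcal K_N$ is spanned by $t^\nu,\dots,t^{N\nu}$. The Müntz distance formula [3] gives

$$d_N=\prod_{n=1}^N\frac{n\nu}{n\nu+1}\sim\Gamma(1+1/\nu)\,N^{-1/\nu}.$$

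**Remark 5.2.** The approximating polynomials depend on $y$. We do not assert that a single sequence of polynomials works for all data. Nor do we assert that the unregularized iterates in Theorem 5.1(a) converge; that statement concerns their residuals.

## 6. Bibliographical Comments.

For the unicellularity of the integration operator, see Donoghue [6]. The general theory is presented by Gohberg and Krein [11]. Convolution kernels have been studied by Ginsberg and Newman [10], Frankfurt and Rovnyak [7], Gamal' [8] and Potts [19].

For variable kernels, the closest earlier results are the similarity theorems [13], [16], [22] and Khromov's work on generating functions [15]. The latter uses resolvent asymptotics to establish cyclicity under conditions on the behavior of the function at the origin. The new range in Theorem 4.2 is $\nu>2$. There we know of no earlier determination of all invariant subspaces for general smooth nonanalytic kernels. Our theorem does not assert similarity to $J^\nu$.

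Eigenfunctions that are holomorphic in sectors and have jumps across rays are familiar from the scattering theory of Beals and Coifman [1] and Beals, Deift and Tomei [2]. Definition 3.1 adapts that construction to causal nonlocal perturbations of $J^\nu$. The absorption argument in Proposition 3.2 is the usual one for Riemann–Hilbert problems with small jumps. Here it is combined with symmetric weights to recover the supports of $x$ and $z$. Theorem 5.2 is a counterpart, for variable kernels, of Müntz–Jackson estimates such as those of Newman [18].

The question whether a solution lies in the closed Krylov subspace has been studied under the name of Krylov solvability by Caruso, Michelangeli and Novati [5]. The method in Theorem 5.1(a) is GMRES [21], and (5.1) is the Arnoldi–Tikhonov method [4]. For limitations of algorithms that do not use the adjoint on general matrices, see [12].

## References

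[1] R. Beals and R. R. Coifman, Scattering and inverse scattering for first order systems, Comm. Pure Appl. Math., 37 (1984), pp. 39–90.

[2] R. Beals, P. Deift and C. Tomei, Direct and Inverse Scattering on the Line, Amer. Math. Soc., Providence, 1988.

[3] P. Borwein and T. Erdélyi, Polynomials and Polynomial Inequalities, Springer, New York, 1995.

[4] D. Calvetti, S. Morigi, L. Reichel and F. Sgallari, Tikhonov regularization and the L-curve for large discrete ill-posed problems, J. Comput. Appl. Math., 123 (2000), pp. 423–446.

[5] N. A. Caruso, A. Michelangeli and P. Novati, On Krylov solutions to infinite-dimensional inverse linear problems, Calcolo, 56 (2019), article 32.

[6] W. F. Donoghue, Jr., The lattice of invariant subspaces of a completely continuous quasi-nilpotent transformation, Pacific J. Math., 7 (1957), pp. 1031–1035.

[7] R. Frankfurt and J. Rovnyak, Finite convolution operators, J. Math. Anal. Appl., 49 (1975), pp. 347–374.

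[8] M. F. Gamal', Weak generators of the algebra of measures and unicellularity of convolution operators, Zap. Nauchn. Sem. POMI, 217 (1994), pp. 36–53.

[9] J. B. Garnett, Bounded Analytic Functions, Academic Press, New York, 1981.

[10] J. I. Ginsberg and D. J. Newman, Generators of certain radical algebras, J. Approx. Theory, 3 (1970), pp. 229–235.

[11] I. C. Gohberg and M. G. Krein, Theory and Applications of Volterra Operators in Hilbert Space, Amer. Math. Soc., Providence, 1970.

[12] D. Halikias, M. E. Hochstenbach and A. Townsend, Transpose-free linear algebra, arXiv:2606.01335, 2026.

[13] G. K. Kalisch, On similarity, reducing manifolds, and unitary equivalence of certain Volterra operators, Ann. of Math., 66 (1957), pp. 481–494.

[14] W. J. Kammerer and M. Z. Nashed, Iterative methods for best approximate solutions of linear integral equations of the first and second kinds, MRC Technical Summary Report 1117, University of Wisconsin, Madison, 1971.

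[15] A. P. Khromov, On generating functions of Volterra operators, Math. USSR-Sb., 31 (1977).

[16] M. M. Malamud, Similarity of Volterra operators and related questions of the theory of differential equations of fractional order, Trans. Moscow Math. Soc., 55 (1994).

[17] V. I. Matsaev, On the existence of a transformation operator for differential equations of higher order, Dokl. Akad. Nauk SSSR, 130 (1960), pp. 499–502.

[18] D. J. Newman, A general Müntz–Jackson theorem, Amer. J. Math., 96 (1974), pp. 340–345.

[19] T. Potts, Properties of convolution operators on $L^p(0,1)$, Ph.D. thesis, University of York, 2012.

[20] T. Ransford, Potential Theory in the Complex Plane, Cambridge University Press, 1995.

[21] Y. Saad and M. H. Schultz, GMRES: a generalized minimal residual algorithm for solving nonsymmetric linear systems, SIAM J. Sci. Statist. Comput., 7 (1986), pp. 856–869.

[22] L. A. Sakhnovich, Reduction of Volterra operators to the simplest form and inverse problems, Izv. Akad. Nauk SSSR Ser. Mat., 21 (1957), pp. 235–262.

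[23] L. A. Sakhnovich, Necessary conditions for the existence of transformation operators for an equation of fourth order, Uspekhi Mat. Nauk, 16 (1961), no. 5.
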